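# A GAME CRITERION FOR THE POROSITY OF ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a Hausdorff space and $Y$ a Banach space of bounded continuous functions on $X$ whose norm dominates the sup-norm. We introduce a game in which a winning strategy for the second player implies that the ill-posed perturbations of each proper, bounded from below, lower semicontinuous function form a $\sigma$-porous subset of $Y$. The converse holds when the problems may contain an additional, linearly perturbed variable from a Hilbert ball. In that setting, porosity with respect to any gauge already implies the full porosity principle. Whether first category implies it depends on the axioms of set theory: it does if there is a proper class of Woodin cardinals, and it does not if $V=L$.

## 1. INTRODUCTION AND PRELIMINARIES

Let $X$ be a non-empty Hausdorff space. Denote by $\mathcal F(X)$ the set of functions $f:X\to\mathbf R\cup\{+\infty\}$ which are bounded from below and have non-empty domain $\operatorname{dom}f:=\{f<+\infty\}$. The problem $(X,f)$ of minimizing $f$ is *well-posed* if it has exactly one solution and this solution is the limit of all minimizing sequences. Otherwise it is *ill-posed*. The *level sets* of $f$ are
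$$\operatorname{Lev}(f,\eta):=\{x\in X: f(x)\le \inf f+\eta\},\qquad \eta>0 .$$
A *pair* $(X,Y)$ consists of such a space $X$ and a Banach space $Y$ of bounded continuous real functions on $X$ with $\|g\|\ge\|g\|_\infty$. For $f\in\mathcal F(X)$ put
$$N(f):=\{g\in Y:(X,f+g)\text{ is ill-posed}\}.$$

Many variational principles assert that $N(f)$ is of the first category ([St, CKR1, DGZ, LR]). Deville and Revalski [DR] proved that $N(f)$ is $\sigma$-porous when $X$ is a complete metric space, $f$ is lower semicontinuous and $Y$ has bump functions whose norms are bounded uniformly in the center. They also treated functions continuous on their domain in spaces with a dense completely metrizable subspace. Bachir [Ba] replaced the bumps by a weaker uniform separation property. For related results see [IL]. In [DR] and [Ba] the porosity constant is computed from a uniform estimate assumed at the outset.

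We study two questions. Which pairs satisfy a porosity principle? Can a principle hold in the sense of category without holding in the sense of porosity?

**Definition 1.1.** A subset $P$ of a Banach space is *porous* if there are $\lambda_0,r_0>0$ such that $B(z,r)\setminus P$ contains a ball of radius $\lambda_0r$ whenever $z\in P$ and $0<r\le r_0$.

A *gauge* is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(r)\le r$. The set $P$ is *$\omega$-porous* if, for each $z\in P$, there are arbitrarily small $r$ such that $B(z,r)\setminus P$ contains a ball of radius $\omega(r)$. Countable unions of such sets are called *$\sigma$-porous* and *$\sigma$-$\omega$-porous*, respectively.

Balls are open unless stated otherwise. The first notion is the one used in [DR]. The second requires holes only along a sequence of scales, and $\omega$ may tend to zero as fast as one wishes. Porous sets, and also the upper porous sets of [Za2], are $\omega$-porous for $\omega(r)=\min(r,r^2)$. Every $\omega$-porous set is nowhere dense.

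For a real Hilbert space $H$, let $B_H$ be its closed unit ball with the norm topology. We regard $(X\times B_H,Y\times H)$ as a pair: the element $(g,p)$ has norm $\|g\|+\|p\|$ and is the function $(x,q)\mapsto g(x)+\langle p,q\rangle$.

**Definition 1.2.** A pair is *generic*, *porous* or *$\omega$-porous* if, for every lower semicontinuous $f\in\mathcal F(X)$, the set $N(f)$ is of the first category, $\sigma$-porous or $\sigma$-$\omega$-porous, respectively. It has one of these properties *stably* if $(X\times B_H,Y\times H)$ has it for every Hilbert space $H$, separable or not.

The choice $H=\{0\}$ shows that each stable property implies the plain one.

A decreasing sequence of non-empty sets $V_k\subset X$ *converges* if there is $x_0\in X$ each of whose neighborhoods contains some $V_k$. Equivalently, every sequence $x_k\in V_k$ tends to $x_0$.

**Definition 1.3.** The game $\Gamma(X,Y)$ has two players, $\Sigma$ and $\Omega$. Put $V_0=X$. In round $k\ge1$, player $\Sigma$ chooses $f_k\in\mathcal F(X)$ with $\operatorname{dom}f_k\subset V_{k-1}$. Then $\Omega$ chooses $g_k\in Y$ with $\|g_k\|\le1$ and a number $\eta_k>0$, and we put
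$$V_k:=\operatorname{Lev}(f_k+g_k,\eta_k).$$
The play is won by $\Omega$ if $(V_k)$ converges. We say that *$\Omega$ wins $\Gamma(X,Y)$* if $\Omega$ has a winning strategy.

No lower bound is imposed on $\eta_k$, so the game contains no uniform estimate. Our main result, Theorem 2.3, states that for every pair and every gauge,
$$\Omega\text{ wins }\Gamma(X,Y)\iff (X,Y)\text{ is stably porous}\iff (X,Y)\text{ is stably }\omega\text{-porous}.$$
The Hilbert variable is needed for the necessity of the game condition (Remark 3.5).

The game is modelled on the topological games of Michael [Mic] and of Kenderov and Moors [KM], where the players choose sets and relatively open subsets. A game of that kind gives a sufficient condition for generic existence of solutions in [CKR2].

Here are three applications. The first needs no Hilbert variable.

**Proposition 1.4.** *Let $(X,Y)$ be a pair with $X$ a complete metric space. Suppose that for every lower semicontinuous $f\in\mathcal F(X)$ there is $g\in Y$, $\|g\|\le1$, such that $(X,f+g)$ is well-posed. Then $(X,Y)$ is porous.*

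Thus, on complete metric spaces, the uniform estimates of [DR] and [Ba] are needed only to produce one good perturbation.

The second application concerns the space $C(X)$ of bounded continuous functions with the sup-norm. A metric $d$ *fragments* $X$ if every non-empty subset of $X$ has non-empty relatively open subsets of arbitrarily small $d$-diameter.

**Proposition 1.5.** *Let $X$ be completely regular. Then $(X,C(X))$ is stably porous if and only if $X$ is fragmented by a metric $d$ such that every $d$-Cauchy sequence converges in $X$.*

The third application answers our second question for stable principles.

**Theorem 1.6.**

(a) *If there is a Woodin cardinal larger than the cardinality of $X$, then every stably generic pair $(X,Y)$ is stably porous.*

(b) *Let $M\subset[0,1]$ be an uncountable coanalytic set with no non-empty perfect subset, and let $X=[0,1]\setminus M$. Then $(X,C(X))$ is stably generic, but it is not stably $\omega$-porous for any gauge $\omega$.*

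A set as in (b) exists if $V=L$ ([Je], Chapter 25). Hence the assertion "every stably generic pair is stably porous" is independent of ZFC, provided a proper class of Woodin cardinals is consistent. Two earlier ideas lie behind this theorem. Todorcevic [To] used large cardinals to obtain fragmentability properties of Banach spaces from generic continuity and selection principles. Special sets of reals were used for counterexamples in that subject in [NP] and [KMS].

Porosity theorems for convex functions are known in Asplund spaces and under smoothness or rotundity assumptions ([PZ, Za1, Ge]). A Banach space $E$ belongs to *Stegall's class* if every minimal weak\* usco from a Baire space into $E^*$ is single-valued on a residual set. For such $E$ and every Hilbert space $H$, the product $E\times H$ is again in this class. It is therefore *weak Asplund*: its continuous convex functions are Gâteaux differentiable on residual sets ([Fa], Chapter 3).

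**Corollary 1.7.** *Let $E$ belong to Stegall's class.*

(a) *If there is a Woodin cardinal larger than the cardinality of $E$, then every continuous convex function on $E$ is Gâteaux differentiable outside a $\sigma$-porous set.*

(b) *Suppose that no metric fragments $(B_{E^*},w^*)$. Then for each gauge $\omega$ there are a Hilbert space $H$ and a Lipschitz convex function on the weak Asplund space $E\times H$ whose set of points of Gâteaux non-differentiability is not $\sigma$-$\omega$-porous.*

Kenderov, Moors and Sciffer [KMS] constructed a space as in (b) under a hypothesis consistent with ZFC.

Section 2 contains the main theorem and the proofs of Propositions 1.4 and 1.5. It uses no additional axioms. Theorem 1.6 and Corollary 1.7 are proved in Section 3.

## 2. MAIN RESULT

Fix a pair $(X,Y)$. For $f\in\mathcal F(X)$ the function $y\mapsto\inf(f+y)$ is $1$-Lipschitz on $Y$, and
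$$\operatorname{Lev}(f+y',\eta)\subset\operatorname{Lev}(f+y,\eta+2\|y-y'\|).\tag{2.1}$$
Consequently, for each $V\subset X$ the set
$$U_f(V):=\{y\in Y:\text{ some level set of }f+y\text{ is contained in }V\}$$
is open. Replacing $f$ by its lower semicontinuous hull does not change $\inf(f+y)$.

We begin with two lemmas. The first is a form of the standard localization of $\sigma$-porosity (compare [Za1, Za2]).

**Lemma 2.1.** *Let $(O_\alpha)$ be a well-ordered family of open subsets of $Y$, and let the sets $E_\alpha\subset O_\alpha\setminus\bigcup_{\beta<\alpha}O_\beta$ be $\sigma$-porous. Then $\bigcup_\alpha E_\alpha$ is $\sigma$-porous.*

*Proof.* Write $E_\alpha=\bigcup_iE_{\alpha,i}$, where $E_{\alpha,i}$ is porous with $\lambda_0=r_0=1/i$ and may be empty. For fixed $i,k$, the sets $\{y\in E_{\alpha,i}:B(y,1/k)\subset O_\alpha\}$ have mutual distances at least $1/k$. Their union over $\alpha$ is therefore porous. These countably many unions cover $\bigcup_\alpha E_\alpha$. $\square$

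The second lemma produces holes of proportional size from moves which obey no uniform estimate.

**Lemma 2.2.** *Let $f\in\mathcal F(X)$ and $V\subset X$. Suppose that to each $h\in\mathcal F(X)$ with $\operatorname{dom}h\subset V$ there is assigned a set $V_h=\operatorname{Lev}(h+g_h,\eta_h)$, where $\|g_h\|\le1$ and $\eta_h>0$. Then*
$$R:=U_f(V)\setminus\bigcup_hU_f(V_h)$$
*is $\sigma$-porous.*

*Proof.* We may assume $U_f(V)\ne\emptyset$. Let $h_0=f$ on $V$ and $h_0=+\infty$ elsewhere. For $y\in U_f(V)$, the level sets of $h_0+y$ and $f+y$ of small height coincide.

As long as $h_\alpha\not\equiv+\infty$, put
$$\ell_\alpha:=\inf(h_\alpha+g_{h_\alpha})+\eta_{h_\alpha}-g_{h_\alpha},\qquad h_{\alpha+1}:=\max(h_\alpha,\ell_\alpha),$$
and take suprema at limit ordinals. Then $V_{h_\alpha}=\{\ell_\alpha\ge h_\alpha\}$ and $h_{\alpha+1}\neq h_\alpha$. Hence the increasing family $(h_\alpha)$ reaches the constant $+\infty$ at some ordinal, where we stop.

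Put $m_\alpha(y):=\inf(h_\alpha+y)$. The sets $O_\alpha:=\{m_\alpha>m_0\}$ are open and cover $Y$. By Lemma 2.1 it suffices to prove that each
$$E_\alpha:=R\cap O_\alpha\setminus\bigcup_{\beta<\alpha}O_\beta$$
is $\sigma$-porous.

We claim that for each $y\in E_\alpha$ there is $\delta>0$ with the following property:

(2.2) every level set of $h_0+y$ contains a point $x$ such that $\ell_\gamma(x)>h_0(x)+\delta$ for some $\gamma$ with $\gamma+1<\alpha$.

Otherwise, for each $\delta>0$ there is a level set of $h_0+y$ on which $h_\beta+y\le m_0(y)+2\delta$ for all $\beta<\alpha$. If $\alpha$ is a limit ordinal, this gives $m_\alpha(y)=m_0(y)$, which is false. If $\alpha=\beta+1$, take $2\delta<m_\alpha(y)-m_0(y)$. On the corresponding level set we have $h_\alpha>h_\beta$, so this set lies in $V_{h_\beta}$. This contradicts $y\in R$, and the claim follows.

Fix a positive integer $i$, and let $P$ consist of those $y\in E_\alpha$ with $\|y\|\le i$ for which (2.2) holds with $\delta=1/i$. We show that $P$ is porous. Let $y\in P$, $0<r\le1$ and $t=r/(i+2)$. Choose $x\in\operatorname{Lev}(h_0+y,t\delta/2)$ and $\gamma$ as in (2.2). Write $\ell_\gamma=c-g$ with $c\in\mathbf R$ and $\|g\|\le1$, and put $y':=(1-t)y+tg$. Since $h_{\gamma+1}\ge(1-t)h_0+t\ell_\gamma$,
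$$m_{\gamma+1}(y')\ge(1-t)m_0(y)+tc .$$
On the other hand,
$$m_0(y')\le(1-t)(h_0+y)(x)+t(h_0+g)(x)\le(1-t)m_0(y)+tc-t\delta/2 .$$
Thus $B(y',t\delta/4)\subset O_{\gamma+1}$, and this ball misses $E_\alpha$. It lies in $B(y,r)$ because $\|y'-y\|\le t(i+1)$. $\square$

**Theorem 2.3.** *For a pair $(X,Y)$ and a gauge $\omega$, the following are equivalent:*

1. *$\Omega$ wins $\Gamma(X,Y)$;*
2. *$(X,Y)$ is stably porous;*
3. *$(X,Y)$ is stably $\omega_0$-porous, where $\omega_0(r):=\min(\omega(r),r^2)$.*

*In particular, every stably $\omega$-porous pair satisfies* (1) *and* (2). *If $\omega(r)/r\to0$ as $r\to0$, stable $\omega$-porosity is equivalent to them.*

The last sentence narrows the equivalence displayed in the introduction. The implication from porosity to $\omega$-porosity is asserted only for gauges with $\omega(r)=o(r)$. The implication in the other direction, which is the only one used in the applications, holds for every gauge.

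*Remark 2.4.* Let us first deduce Propositions 1.4 and 1.5.

Under the assumptions of Proposition 1.4, player $\Omega$ applies the hypothesis to the lower semicontinuous hull of $f_k$. For small $\eta_k$ this gives $\operatorname{diam}V_k<1/k$. By completeness, $\Omega$ wins.

Suppose that $d$ is as in Proposition 1.5. Given $f_k$, put $A=\{f_k<\inf f_k+1/2\}$. Choose an open set $O$ and $x\in A\cap O$ such that $A\cap O$ has $d$-diameter less than $1/k$. Let $b:X\to[0,1]$ be continuous, equal to $1$ at $x$ and to $0$ outside $O$. If $0<\eta_k<\inf f_k+1/2-f_k(x)$, then $\operatorname{Lev}(f_k-b,\eta_k)\subset A\cap O$. With these answers all sequences $x_k\in V_k$ are $d$-Cauchy. Interlacing two of them shows that they have the same limit in $X$. So $\Omega$ wins.

Conversely, suppose that $\Omega$ wins $\Gamma(X,Y)$, where $Y$ may now be arbitrary. We construct successively finer partitions of $X$, beginning with $\{X\}$. Each piece of the $k$-th partition will carry a partial play of length $k$ which follows the strategy and whose last set contains the piece.

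To divide a piece, let $\Sigma$ continue its play with the function equal to $0$ on the part $A$ not yet removed and to $+\infty$ elsewhere. The answer of $\Omega$ contains a non-empty relatively open subset of $A$. Make this subset a new piece, remove it, and continue transfinitely.

Every decreasing sequence of pieces, one from each partition, converges. Hence the partitions separate points. Put $d(x,x')=2^{-k}$ if $x,x'$ are first separated by the $k$-th partition. Then $d$ is a metric whose Cauchy sequences converge in $X$. The earliest piece of the first partition which meets a given set meets it in a relatively open subset. Repeating this observation $k$ times shows that $d$ fragments $X$.

*Proof of Theorem 2.3.* (1)$\Rightarrow$(2). We first show that $(X,Y)$ is porous. Fix a winning strategy, a well-ordering of $\mathcal F(X)$ and a lower semicontinuous $f\in\mathcal F(X)$.

Let $\pi$ be a partial play following the strategy, with last set $V$, and let $y\in U_f(V)$. Extend $\pi$ by the first legal move $h$ of $\Sigma$ whose answer $V_h$ satisfies $y\in U_f(V_h)$, if there is one. Repeat as long as possible. Let $E_k(\pi)$ be the set of those $y\in U_f(V)$ for which fewer than $k$ extensions are made.

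By Lemma 2.2 each $E_1(\pi)$ is $\sigma$-porous. Denoting the extension by $\pi h$, we have
$$E_{k+1}(\pi)=E_1(\pi)\cup\bigcup_h\Big(E_k(\pi h)\setminus\bigcup_{h'\text{ before }h}U_f(V_{h'})\Big).$$
By Lemma 2.1 and induction, all these sets are $\sigma$-porous.

If $y\notin\bigcup_kE_k(\emptyset)$, we obtain an infinite play in which every $V_k$ contains a level set of $f+y$. So all minimizing sequences of $f+y$ converge to one point. It is a minimizer by lower semicontinuity, and it is the only one since $X$ is Hausdorff. Thus $N(f)$ is $\sigma$-porous.

It remains to see that $\Omega$ also wins $\Gamma(X\times B_H,Y\times H)$. By Stegall's principle ([St]; [Ph], Theorem 5.15), each lower semicontinuous member of $\mathcal F(B_H)$ has arbitrarily small linear perturbations which are well-posed. By the first argument of Remark 2.4, $\Omega$ wins $\Gamma(B_H,H)$.

In the product game, $\Omega$ answers in odd rounds by applying the strategy for $X$ to $\inf_qf_k(\cdot,q)$. In even rounds $\Omega$ applies the strategy for $B_H$ to $\inf_xf_k(x,\cdot)$. The relevant projection of $V_k$ lies in the level set given by the strategy used. Hence both auxiliary plays are legal, both sequences of projections converge, and so does $(V_k)$.

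A porous set is porous with respect to every gauge which is $o(r)$. This gives (2)$\Rightarrow$(3). Also, every $\omega$-porous set is $\omega_0$-porous. To finish, we show that stable $\omega$-porosity implies (1) for an arbitrary gauge $\omega$. We encode all possible moves of $\Sigma$ in one function. The construction is stated in a generality which will be needed in Section 3.

*The construction.* Write $a\ll b$ if $100a\le\omega(b/2)$; then $a\le b/200$. Starting with $\varepsilon_1=1/100$, choose positive numbers such that, for each $n\ge1$,
$$\rho_n\ll\rho_{n,1}\ll\dots\ll\rho_{n,n}\ll\tau_{n,n}\ll\dots\ll\tau_{n,1}\ll\varepsilon_n,\qquad \varepsilon_{n+1}\ll\rho_n^2 .$$

Let $(\mathcal A,\le)$ be a non-empty preordered set, and let $f_u\in\mathcal F(X)$ be given for $u\in\mathcal A$. We define a tree whose nodes $s$ carry functions $\varphi_s\in\mathcal F(X)$. The root has level $0$ and carries the function $0$. A node of level $n\ge1$ is a quadruple $t=(s,n,g,u)$ such that:

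- $s$, the *parent* of $t$, is a node of level less than $n$;
- $g\in Y$ and $\|g\|\le1/2$;
- $u\in\mathcal A$, and $u\le u_s$ unless $s$ is the root;
- $\operatorname{dom}f_u\subset\operatorname{Lev}(\varphi_s+g,\rho_n^2/2)$.

For such $t$ put $g_t=g$, $u_t=u$ and
$$\varphi_t:=f_u-\inf f_u-g+\inf(\varphi_s+g)-\rho_n^2/2 .$$
The last condition in the list gives
$$\varphi_t\ge\varphi_s-\rho_n^2,\qquad \inf(\varphi_t+g)=\inf(\varphi_s+g)-\rho_n^2/2.\tag{2.3}$$
In particular, $\varphi_t\ge-1$ for all $t$. We write $t\succeq s$ if $t=s$ or $t$ is a descendant of $s$.

Let $H_n$ be the Hilbert space with an orthonormal basis $(e_t)$ indexed by the nodes of level $n$. Let $H=\bigoplus_{n\ge1} H_n$, and write $p=(p_n)$ for its elements. For $t$ of level $n$ put $c_t=\varepsilon_ne_t$, and let $C_n$ be the set of these points. Their mutual distances equal $\sqrt2\,\varepsilon_n$.

Define closed affine subspaces by $Q_{\rm root}=H$ and $Q_t=\{p\in Q_s:p_n=c_t\}$ for $t=(s,n,g,u)$. Let $Z_0$ be the ball $B(0,1/4)$ of $Y\times H$. For $z=(g,p)\in Z_0$ put
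$$v_s(z):=\inf(\varphi_s+g)+\operatorname{dist}(p,Q_s)^2,\qquad v(z):=\inf_sv_s(z).$$
Here $\operatorname{dist}(p,Q_s)<1/2$, so all these functions are $1$-Lipschitz on $Z_0$. If $t$ has level $n$ and parent $s$, then (2.3) gives
$$v_t(z)\ge v_s(z)-\rho_n^2+\|p_n-c_t\|^2.\tag{2.4}$$
If, moreover, $g=g_t$ and $p_n=0$, then at the point $y_t:=z+(0,c_t)$, provided it lies in $Z_0$, we have
$$v_s(y_t)=v_s(z),\qquad v_t(y_t)=v_s(z)-\rho_n^2/2.\tag{2.5}$$

Let $F$ be the lower semicontinuous hull, on $X\times B_H$, of the bounded function
$$(x,q)\mapsto\|q\|^2/4+\inf\{\varphi_s(x):-q/2\in Q_s\}.$$
We have $\|q\|^2/4+\langle p,q\rangle=\|p+q/2\|^2-\|p\|^2$. For $z=(g,p)\in Z_0$, the point of $Q_s$ nearest to $p$ has norm less than $1/2$. Therefore
$$\inf(F+z)=v(z)-\|p\|^2.\tag{2.6}$$

Call $z\in Z_0$ *good* if there is $x_0\in X$ such that $x_k\to x_0$ for every minimizing sequence $(x_k,q_k)$ of $F+z$. All points of $Z_0\setminus N(F)$ are good.

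**Lemma 2.5.** *Let $z^k=(g^k,p^k)\in Z_0$ converge to a good point $z$. Let $s_k$ be nodes with $v_{s_k}(z^k)-v(z^k)\to0$, and let $\eta_k\to0$. Then every decreasing sequence of non-empty sets $V_k\subset\operatorname{Lev}(\varphi_{s_k}+g^k,\eta_k)$ converges.*

*Proof.* Take any $x_k\in V_k$, and let $-q_k/2$ be the point of $Q_{s_k}$ nearest to $p^k$. By (2.6),
$$(F+z^k)(x_k,q_k)-\inf(F+z^k)\le\eta_k+v_{s_k}(z^k)-v(z^k)\to0 .$$
By (2.1), $(x_k,q_k)$ is minimizing for $F+z$. Hence $x_k\to x_0$. $\square$

The following proposition completes the proof of Theorem 2.3.

**Proposition 2.6.** *Carry out the construction with $\mathcal A=\mathcal F(X)$ and $f_u=u$, declaring $u\le u'$ for all $u,u'$. If the points of $Z_0$ which are not good are covered by $\omega$-porous sets $P_1,P_2,\dots$, then $\Omega$ wins $\Gamma(X,Y)$.*

*Proof.* Player $\Omega$ will move a point in $Z_0$. For each $j$, either the point leaves $\overline{P_j}$ permanently, or $P_j$ has no holes of the required size near the limit. This alternative, and the use of a nested family of test sets, follow the idea of Foran's lemma (see [Za2]).

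*Step 1: stations.* A node $s$ of level at most $m$ *leads at $(z,m)$* if
$$\kappa:=\inf\{v_r(z)-v_s(z): r\neq s\text{ is a node of level}\le m\}>0 .$$
A *station* is a triple $(s,z,m)$, with $z=(g,p)$, such that:

- $s$ leads at $(z,m)$;
- only finitely many $p_l$ are non-zero;
- $\operatorname{dist}(p_l,C_l)\ge\rho_{l,1}$ for all $l>m$.

By (2.4), $v_s(z)=v(z)$ at a station. The first station is $(\text{root},0,0)$. All points used below will have norm less than $4\varepsilon_1$, so they lie in $Z_0$.

Let $(s,z,m)$ be a station. Take $n>m$ so large that $10\varepsilon_n<\kappa$ and $p_l=0$ for $l\ge n$. Let $t=(s,n,g,u)$ be a node and $y_t=z+(0,c_t)$. We claim that, for $z'=(g',p')\in B(y_t,\tau_{n,1})$,
$$v_r(z')\ge v_s(z')+3\rho_n^2\quad\text{for all nodes }r\ne s,t\text{ of level}\le n.\tag{2.7}$$
For levels at most $m$ this follows from $\|z'-z\|<2\varepsilon_n$ and the choice of $n$. If $r\ne t$ has level $l\in(m,n]$, then $\|p'_l-c_r\|\ge2\rho_l$. By (2.4), $v_r(z')$ exceeds the value for the parent of $r$ by at least $3\rho_l^2$. Induction on $l$ proves (2.7).

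Thus one of $s,t$ leads at $(z',n)$ unless $v_s(z')=v_t(z')$. Such an equality can be destroyed by an arbitrarily small change of $p'_n$, since $v_t-v_s$ depends on $p_n'$ only through the summand $\|p'_n-c_t\|^2$. By (2.5), $t$ leads at $(y_t,n)$.

*Step 2: the strategy.* Player $\Omega$ keeps a station and a finite set $J$ of discarded indices, initially empty. We add a preliminary round $0$, in which the node is the root. In round $k\ge1$ the node $s$ of the station will satisfy $u_s=f_k$.

Round $k$ consists of finitely many *trials*. In a trial at the station $(s,z,m)$, choose $n>k$ as in Step 1, and so large that $10\varepsilon_n<\operatorname{dist}(z,P_j)$ for all $j\in J$. Put
$$V:=\operatorname{Lev}(\varphi_s+g,\rho_n^2/2).$$
Each $u\in\mathcal F(X)$ with domain in $V$ gives a node $t=(s,n,g,u)$. For these nodes and $1\le j\le k+1$, define
$$D_j(t):=\{(g',p')\in B(y_t,\tau_{n,j}):\operatorname{dist}(p'_l,C_l)\ge\rho_{l,j}\text{ for all }l>n\}.$$
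Each of these sets contains $y_t$.

Let $j(t)$ be the least $j\le k$ with $j\notin J$ and $D_j(t)\not\subset\overline{P_j}$, and choose
$$z_t\in D_{j(t)}(t)\setminus\overline{P_{j(t)}}.$$
After replacing its remote coordinates by $0$ and slightly changing the $n$-th one, we may assume that $z_t$ has finitely many non-zero coordinates and that $v_s(z_t)\ne v_t(z_t)$. If there is no such $j$, put $j(t)=k+1$ and $z_t=y_t$. There are two cases.

(A) *For some $t$, the node $s$ leads at $(z_t,n)$.* Then $j(t)\le k$. Player $\Omega$ passes to the station $(s,z_t,n)$, adds $j(t)$ to $J$ and begins another trial in the same round. This can happen at most $k$ times in round $k$.

(B) *For every $t$, the node $t$ leads at $(z_t,n)$.* If $k\ge1$, player $\Omega$ answers $f_k$ by $g_k=g-g_s$ and $\eta_k=\rho_n^2/2$. This is legal, and $V_k=V$, because $\varphi_s+g$ and $f_k+g_k$ differ by a constant. If $k=0$, then $V=X$ and no answer is required. The next move $f_{k+1}$ of $\Sigma$ determines a node $t=(s,n,g,f_{k+1})$. Player $\Omega$ passes to the station $(t,z_t,n)$ and adds $j(t)$ to $J$ if $j(t)\le k$.

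A trial of level $n$ moves the point by less than $2\varepsilon_n$, and the levels increase strictly. So this trial and all later ones together move it by at most $3\varepsilon_n$. In particular, the distance to each discarded $P_j$ stays positive, and the strategy is well defined. The points converge to some $z_\infty\in Z_0$ which lies in no discarded $P_j$.

*Step 3: indices which are never discarded.* Let $j$ be such an index. Number all trials consecutively. Let $n_i$ be the level of the $i$-th trial and $t_i$ the node used to obtain the next station.

Each positive integer occurs only finitely often among the $j(t_i)$. Hence there is $i_0$ such that $j(t_i)>j$ for $i\ge i_0$. By the minimality of $j(t_i)$,
$$D_j(t_i)\subset\overline{P_j}\qquad(i\ge i_0).\tag{2.8}$$

Let $0<r\le\tau_{n_{i_0},j}/2$. Choose $i\ge i_0$ such that, with $n=n_i$, $n'=n_{i+1}$ and $t=t_i$,
$$\tau_{n',j}/2<r\le\tau_{n,j}/2 .$$
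We have $z_t\in D_{j+1}(t)$ and $\|z_\infty-z_t\|\le3\varepsilon_{n'}$. Thus
$$\|z_\infty-y_t\|\le\tau_{n,j+1}+3\varepsilon_{n'}\le\tau_{n,j}/2,$$
and $B(z_\infty,r)\subset B(y_t,\tau_{n,j})$.

Consider any ball $B(w,\omega(r))\subset B(z_\infty,r)$, with $w=(g,p)$. Let $I$ be the set of $l>n$ for which $\operatorname{dist}(p_l,C_l)<\rho_{l,j}$. We claim that
$$100\rho_{l,j}\le\omega(r)\qquad(l\in I).\tag{2.9}$$
For $l\ge n'$ this follows from $\rho_{l,j}\le\rho_{n',j}\ll\tau_{n',j}<2r$. If $n<l<n'$, the $l$-th coordinate of $z_\infty$ is at distance at least $\rho_{l,j+1}-3\varepsilon_{n'}$ from $C_l$. Hence
$$r>\rho_{l,j+1}-3\varepsilon_{n'}-\rho_{l,j}\ge\rho_{l,j+1}/2,$$
which again gives (2.9).

For each $l\in I$, move $p_l$ radially onto the sphere of radius $\rho_{l,j}$ about the nearest point of $C_l$, in any direction if $p_l$ is that point. The new coordinate has distance exactly $\rho_{l,j}$ from $C_l$. By (2.9) and the geometric decrease of the radii, the total displacement is at most $\omega(r)/50$. The resulting point therefore belongs to $B(w,\omega(r))\cap D_j(t)$. By (2.8), the ball $B(w,\omega(r))$ meets $P_j$.

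This holds for all small $r$ and all such balls. Since $P_j$ is $\omega$-porous, $z_\infty\notin P_j$.

*Step 4: conclusion.* By Steps 2 and 3 the point $z_\infty$ is good. Apply Lemma 2.5 to the stations at which $\Omega$ gave the answers. It follows that $(V_k)$ converges. This proves the proposition and Theorem 2.3. $\square$

## 3. GENERIC AND POROUS PRINCIPLES

If the exceptional set is only of the first category, the argument above is no longer available. To avoid a nowhere dense set, $\Omega$ may have to pass through several nodes, and thereby make moves on behalf of $\Sigma$. What remains is a strategy in a Banach–Mazur game.

In the next lemma we use the construction with the gauge $\omega(r)=r$, for a system $(f_u)_{u\in\mathcal A}$ with these properties:

(α) if $u'\le u$, then $\operatorname{dom}f_{u'}\subset\operatorname{dom}f_u$;

(β) for all $u\in\mathcal A$, $g\in Y$ with $\|g\|\le1$, and $\eta>0$, there is $u'\le u$ with $\operatorname{dom}f_{u'}\subset\operatorname{Lev}(f_u+g,\eta)$.

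**Lemma 3.1.** *Assume* (α) *and* (β), *and suppose that the good points are residual in $Z_0$. Let two players alternately choose $u_1\ge u_1'\ge u_2\ge u_2'\ge\cdots$ in $\mathcal A$. Then the second player has a strategy which makes the sets $\operatorname{dom}f_{u'_k}$ converge.*

*Proof.* Cover the points which are not good by closed nowhere dense sets $P_k$. Say that a node $t$ *rules* an open set $W$ if
$$\inf_{r\succeq t}v_r<\inf_{r\not\succeq t}v_r\quad\text{at each point of }W.$$

Let $z=(g,p)$ satisfy $B(z,2\varepsilon_n)\subset Z_0$ and $p_l=0$ for $l\ge n$. By (2.4), $v(z)$ is the infimum of $v_s(z)$ over the nodes of level less than $n$. Suppose that such a node $s$ satisfies $v_s(z)\le v(z)+\rho_n^2/4$, and let $t=(s,n,g,u)$ be a node. Then
$$t\text{ rules }B(y_t,\rho_n^2/8).\tag{3.1}$$
Indeed, $v_t(y_t)\le v(z)-\rho_n^2/4$ by (2.5). Nodes of level less than $n$ have the same values at $y_t$ as at $z$. By (2.4) and induction, $v_r(y_t)\ge v(z)$ for all $r\not\succeq t$. The Lipschitz property gives (3.1).

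After the first move, put $t_1=(\text{root},1,0,u_1)$. By (3.1) with $z=0$, this node rules a ball $W_1$.

Suppose that $t_k$ rules $W_k$ and $u_{t_k}=u_k$. Choose $z^k=(g^k,p^k)\in W_k\setminus P_k$ with finitely many non-zero coordinates. Take $n\ge k$ so large that $p^k_l=0$ for $l\ge n$ and the closed ball of radius $2\varepsilon_n$ about $z^k$ lies in $W_k\setminus P_k$. Since $t_k$ rules $W_k$, there is $s_k\succeq t_k$ of level less than $n$ with
$$v_{s_k}(z^k)\le v(z^k)+\rho_n^2/4 .$$
By (β), the second player can choose $u'_k\le u_{s_k}\le u_k$ with
$$\operatorname{dom}f_{u_k'}\subset\operatorname{Lev}(\varphi_{s_k}+g^k,\rho_n^2/2).$$
For any reply $u_{k+1}$, the quadruple $t_{k+1}=(s_k,n,g^k,u_{k+1})$ is a node by (α). By (3.1) it rules a ball $W_{k+1}\subset B(z^k,2\varepsilon_n)$.

The points $z^k$ converge to a point of $Z_0$ outside all $P_k$. Lemma 2.5 finishes the proof. $\square$

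We recall the facts about stationary sets that we need; see [La], in particular Section 2.7.

A family $a$ of countable subsets of a set $\Theta$ is *stationary* if for each map $\Phi:\Theta^{<\mathbf N}\to\Theta$ some member of $a$ is closed under $\Phi$. In that case $\bigcup a=\Theta$. The non-stationary families form an ideal, which contains the family of countable sets omitting any given element. By the pressing down lemma, a choice function on a stationary family is constant on a stationary subfamily.

The *countable stationary tower* $\mathbb Q_{<\delta}$ consists of the stationary families of rank less than $\delta$. It is ordered by
$$b\le a\iff \textstyle\bigcup b\supset\bigcup a\ \text{ and }\ \sigma\cap\bigcup a\in a\text{ for all }\sigma\in b .$$
Woodin's theorem states that, for a Woodin cardinal $\delta$, the ultrapower by any generic filter $G\subset\mathbb Q_{<\delta}$ is well-founded. In particular, the following is impossible:

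(3.2) there are $a_1\ge a_2\ge\cdots$ in $G$ and ordinal-valued functions $h_k$ on $a_k$, each in the ground model, such that $h_{k+1}(\sigma)<h_k(\sigma\cap\bigcup a_k)$ for all $\sigma\in a_{k+1}$.

Let $\mathcal L$ be the set of functions $c+g$ with $c\in\mathbf R$, $g\in Y$ and $\|g\|\le1$. From now on, $\Theta$ is the disjoint union of $\mathcal L$ and its power set.

Call a countable set $\sigma\subset\Theta$ *divergent* if there is a non-convergent decreasing sequence of non-empty sets $V_l\subset X$ such that each family $L\subset\mathcal L$ with $L\in\sigma$ satisfies at least one of the following:

(D1) some $\ell\in L\cap\sigma$ is positive on some $V_l$;

(D2) for each $\eta>0$ there is $l$ such that $\ell\le\eta$ on $V_l$ for all $\ell\in L$.

**Lemma 3.2.** *If $\Omega$ does not win $\Gamma(X,Y)$, then the family $S$ of divergent sets is stationary.*

*Proof.* Fix $\Phi:\Theta^{<\mathbf N}\to\Theta$. We describe a strategy in which $\Omega$ builds increasing countable sets $\sigma_k$ closed under $\Phi$, starting with one which has the family $\{0\}$ as an element. In round $k$, player $\Omega$ treats one family $L\in\sigma_{k-1}$. By the usual bookkeeping, every family belonging to $\sigma:=\bigcup_k\sigma_k$ is treated infinitely often.

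Suppose that there are $\ell=c+g\in L$ and $\eta>0$ such that $\ell>0$ on $\operatorname{Lev}(f_k-\ell,\eta)$. Then $\Omega$ plays $(-g,\eta)$ and puts $\ell$ into $\sigma_k$.

Otherwise, for every $\ell\in L$, each level set of $f_k-\ell$ contains a point where $\ell\le0$. Hence $\inf(f_k-\ell)\ge\inf f_k$, that is, $\ell\le f_k-\inf f_k$. Then $\Omega$ plays $(0,1/k)$, so that $\ell\le1/k$ on $V_k$ for all $\ell\in L$.

This strategy loses some play. For that play, $\sigma$ is divergent and closed under $\Phi$. $\square$

**Proposition 3.3.** *Let $\delta$ be a Woodin cardinal larger than the cardinality of $X$. Suppose that the good points are residual in $Z_0$ for every system satisfying* (α) *and* (β). *Then $\Omega$ wins $\Gamma(X,Y)$.*

*Proof.* Suppose not. Since $\delta$ is inaccessible, we may assume that $X$ and $\Theta$ have rank less than $\delta$. By Lemma 3.2, $S\in\mathbb Q_{<\delta}$. Fix a witnessing sequence $(V_l(\sigma))$ for each $\sigma\in S$. For $a\le S$ and $\sigma\in a$, write $V_l(\sigma)$ for $V_l(\sigma\cap\Theta)$.

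Given $a\le S$, let $L_a$ consist of those $\ell\in\mathcal L$ for which
$$\{\sigma\in a:\ell>0\text{ on some }V_l(\sigma)\}$$
is non-stationary in $\bigcup a$. Put $\psi_a:=\sup_{\ell\in L_a}\ell$. Since $0\in L_a$, we have $\psi_a\ge0$.

For all $\sigma\in a$ outside a non-stationary family, we have $L_a\in\sigma$ and, by pressing down, (D1) fails for $L_a$. For these $\sigma$, (D2) gives
$$\sup_{V_l(\sigma)}\psi_a\to0\qquad(l\to\infty).\tag{3.3}$$
In particular $\psi_a$ is finite somewhere. It is then finite everywhere, because members of $\mathcal L$ have oscillation at most $2$.

Let $\mathcal A$ consist of the couples $(a,A)$, with $a\le S$ and $A\subset X$, such that for each $\sigma\in a$ some $V_l(\sigma)$ is contained in $A$. Put $(a',A')\le(a,A)$ if $a'\le a$ and $A'\subset A$. Let $f_{(a,A)}$ equal $\psi_a$ on $A$ and $+\infty$ elsewhere. Its domain is $A$, so (α) holds.

To verify (β), take $(a,A)$, $g$ and $\eta$, and put $\mu=\inf_X(\psi_a+g)$. The function $\ell=\mu+\eta/2-g$ exceeds $\psi_a$ somewhere, so $\ell\notin L_a$. Hence the family $a'$ of those $\sigma\in a$ which satisfy (3.3) and for which $\ell>0$ on some $V_l(\sigma)$ is stationary. For $\sigma\in a'$ and large $l$, the set $V_l(\sigma)$ lies in
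$$A':=A\cap\{\psi_a+g\le\mu+\eta\}\subset\operatorname{Lev}(f_{(a,A)}+g,\eta).$$
Thus $(a',A')$ is as required in (β).

Take the strategy of Lemma 3.1, and let the first player open with $(S,X)$. For a partial play $\pi$ ending with a move of the second player, denote that move by $(a_\pi,A_\pi)$. The first player may continue with $(b,A_\pi)$ for any $b\le a_\pi$. So the conditions $a_{\pi'}$, where $\pi'$ extends $\pi$ by one round, are dense below $a_\pi$. Select a family of such extensions whose conditions form a maximal antichain below $a_\pi$. Doing this recursively gives a tree of partial plays.

Consider the couples $(\pi,\sigma)$ with $\pi$ in this tree and $\sigma\in a_\pi$. Declare $(\pi',\sigma')$ to be below $(\pi,\sigma)$ if $\pi'$ is a selected extension of $\pi$ and $\sigma'\cap\bigcup a_\pi=\sigma$.

This relation has no infinite descending chain $(\pi_k,\sigma_k)$. Indeed, along such a chain $\sigma:=\sigma_k\cap\Theta$ would not depend on $k$, and each $A_{\pi_k}$ would contain some $V_l(\sigma)$. The sets $A_{\pi_k}$ converge by Lemma 3.1. Hence $(V_l(\sigma))$ would converge, which it does not.

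The relation therefore has an ordinal rank function, which we write as $h_\pi(\sigma)$. A generic filter containing the condition of the second player's first move meets the successive antichains. It thus determines a branch $(\pi_k)$ of the tree. The functions $h_{\pi_k}$ satisfy (3.2), a contradiction. $\square$

For the counterexample we need one more lemma.

**Lemma 3.4.** *Let $M\subset[0,1]$ be uncountable and have no non-empty perfect subset. Let $X=[0,1]\setminus M$. Then $\Omega$ does not win $\Gamma(X,C(X))$.*

*Proof.* Call $U\subset[0,1]$ *admissible* if it is non-empty, locally closed and without isolated points. Each non-empty relatively open part of such a set contains a Cantor set, so $X\cap U$ is dense in $U$.

Fix a strategy of $\Omega$. We attach admissible sets $U$ to certain partial plays in such a way that the last set of the play contains $X\cap U$. To the empty play we attach $[0,1]$.

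Given a play and its set $U$, exhaust $U$ transfinitely as follows. Let $R$ be the remaining part, which is relatively closed in $U$. If $R$ has an isolated point, delete that point. Otherwise $R$ is admissible, and we let $\Sigma$ continue the given play with the function equal to $0$ on $X\cap R$ and to $+\infty$ elsewhere. The answer contains a non-empty set $X\cap R\cap O$ with $O$ open. Attach $R\cap O$ to the extended play and remove it from $R$.

Each step removes a non-empty relatively open set, so each exhaustion is countable. Hence only countably many isolated points are deleted in the whole construction. Take a point of $M$ different from all of them. It belongs to the attached sets along an infinite play, and so to the closure in $[0,1]$ of every $V_k$ in that play. These sets cannot converge to a point of $X$. $\square$

*Proof of Theorem 1.6.* Part (a) follows from Proposition 3.3 and Theorem 2.3.

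In (b), Lemma 3.4 and Theorem 2.3 show that the pair is not stably $\omega$-porous. We prove that it is stably generic.

Let $H$ be a Hilbert space, $Z=C(X)\times H$, and let $f\in\mathcal F(X\times B_H)$ be lower semicontinuous. Take $z\in Z$, $r>0$ and $(x,q)\in\operatorname{Lev}(f+z,r/2)$. Let $b:X\to[0,1]$ be continuous with $b(x)=1$. The bump estimate of [DR] takes the form
$$\operatorname{Lev}(f+z',r/8)\subset\{b>0\}\times B_H\quad\text{for }z'\in B(z-(rb,0),r/8).\tag{3.4}$$
Indeed, $f+z'$ is at most $\inf(f+z)-3r/8$ at $(x,q)$, and at least $\inf(f+z)-r/8$ where $b=0$.

By (2.1), the set of $z$ for which $f+z$ has a level set of diameter less than $1/n$ is open. It is also dense. First use (3.4) to make the projection of a level set on $X$ small throughout a ball of perturbations. Then, within that ball, apply Stegall's principle to the lower semicontinuous hull of the infimum over $X$, to make the projection on $B_H$ small.

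Hence there is a dense $G_\delta$ set $T\subset Z$ such that, for $z\in T$, the level sets of $f+z$ shrink to a point of $[0,1]\times B_H$. Denote its first coordinate by $\xi(z)$. By (2.1), $\xi$ is continuous on $T$. If $\xi(z)\in X$, the problem is well-posed. It remains to show that $\xi^{-1}(M)$ is of the first category.

The set $X$ is analytic, and the Souslin operation preserves the Baire property. So $\xi^{-1}(M)$ has the Baire property. If it is not of the first category, it contains a $G_\delta$ set $T'$ which is dense in a non-empty open set $W\supset T'$.

The map $\xi$ is not constant on any non-empty relatively open part of $T'$. To see this, suppose that its value there is $x_*\in M$. Apply (3.4) at a point of that part, with $r$ small and $b$ vanishing near $x_*$. This is possible because $x\in X$, so $x\neq x_*$. We obtain points of the same part at which $\xi\ne x_*$.

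Since $T'$ is completely metrizable, the usual dyadic construction now gives a Cantor set in $T'$ on which $\xi$ is injective. Its image is a non-empty perfect subset of $M$, a contradiction. $\square$

*Proof of Corollary 1.7.* Consider the pair $X=(B_{E^*},w^*)$, $Y=E$. For a function $F$ given by the construction of Section 2, put $m(z)=\inf(F+z)$. This function is concave and Lipschitz on $E\times H$.

If $(x_k,q_k)$ is minimizing for $F+z$, then every weak\* cluster point $x$ of $(x_k)$ satisfies
$$m(z+(e,0))\le m(z)+x(e)\qquad(e\in E).$$
At a point of Gâteaux differentiability of $m$ this determines $x$ uniquely. By compactness, all such points of $Z_0$ are good.

(b) Take $F$ as in Proposition 2.6. If $-m$ were Gâteaux differentiable outside a $\sigma$-$\omega$-porous set, then $\Omega$ would win $\Gamma(X,E)$. By Remark 2.4 some metric would fragment $X$, contrary to the assumption.

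(a) All products $E\times H$ are weak Asplund, so Proposition 3.3 applies. By Theorem 2.3, $(X,E)$ is porous.

Let $\phi$ be continuous and convex on $E$, with conjugate $\phi^*$. For all large integers $n$, the function $f_n(x)=\phi^*(nx)/n$ is a lower semicontinuous member of $\mathcal F(X)$. If $x,x'$ are distinct subgradients of $\phi$ at $e$, then for large $n$ both $x/n$ and $x'/n$ minimize $f_n-e$ on $X$. So the points of non-differentiability of $\phi$ lie in the $\sigma$-porous set $\bigcup_n(-N(f_n))$. $\square$

*Remark 3.5.* The word "stably" cannot be deleted from Theorem 2.3. In ZFC there is an uncountable $\lambda'$-set $M\subset[0,1]$, that is, a set such that every countable $D\subset[0,1]$ is a relative $G_\delta$ in $M\cup D$ ([Mil], Section 5). It has no non-empty perfect subset. By Lemma 3.4, $\Omega$ does not win $\Gamma(X,C(X))$ for $X=[0,1]\setminus M$.

Nevertheless, this pair is porous. Given a lower semicontinuous $f\in\mathcal F(X)$, choose a countable $D\subset\operatorname{dom}f$ over which the graph of $f$ is dense in its graph over $\operatorname{dom}f$. Then $D$ meets every level set of every $f+g$, $g\in C(X)$. Cover $M$ by closed sets $K_n\subset[0,1]$ disjoint from $D$.

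Let $T_n$ consist of those $g$ for which some level set of $f+g$ lies in a closed interval of length less than $1/n$ disjoint from $K_n$. The estimate (3.4), with $H=\{0\}$ and bumps centered in $D$, shows that the complement of $T_n$ is porous. For $g\in\bigcap_nT_n$, the level sets of $f+g$ shrink to a point outside $\bigcup_nK_n$, and hence to a point of $X$. Therefore $(X,f+g)$ is well-posed.
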